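\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}

\DeclareMathOperator*{\argmax}{arg\,max}
\def\cX{\mathcal{X}}
\def\cO{\mathcal{O}}
\def\abs#1{\lvert#1\rvert}
\def\norm#1{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Regret Analysis for Chaining-UCB via Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the regret bound of Contal, Malherbe and Vayatis (2015) for the \textsc{Chaining-UCB} algorithm.
After projecting the posterior Gaussian process on a ball, a one-line recursion yields an upper confidence bound,
and the regret bound follows by optimism.
The statement needs a correction.
The original paper uses one exploration bonus in its pseudo-code and twice that bonus in its analysis,
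and we show that its theorem, read literally, is false for both.
For the algorithm of the analysis we prove the theorem with a single constant raised from $6$ to $5\sqrt2$, which is best possible.
If one term of the bonus is capped, the same proof gives the original inequality with all its constants.
\end{abstract}

\section{Introduction}
Many learning tasks ask for the maximum of a function that can only be evaluated with noise, one point at a time.
When the function is modeled by a Gaussian process (GP), a standard policy is to query the maximizer of an upper confidence bound (UCB) \cite{auer,srinivas}.
The simplest such bound grows with the cardinality of the search space.
Contal, Malherbe and Vayatis \cite{cmv} used chaining \cite{dudley} to replace this cardinality by posterior covering numbers,
both in their \textsc{Chaining-UCB} algorithm and in its regret bound.
Their proof controls differences $f(x^\star)-f(x)$.
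It builds, for each pair of points, a path which waits at $x$ and then enters a covering tree.
It then splits the resulting sum in two and compares the two parts.

We know of no other proof of this result.
Later work on chaining for GP bandits studies different algorithms, based on discretization trees \cite{cv,shekhar},
and \cite{zheng} calibrates the exploration by sampling the posterior.
Bounds which adapt to the variance at each point are also known for general Gaussian processes.
Xu \cite{xu} derives one from majorizing measures, Gaussian concentration and two peeling steps,
and reviews earlier routes such as the Garsia--Rodemich--Rumsey lemma \cite{grr}.
A bound up to an absolute constant does not suffice here, because the algorithm fixes the bonus.
We will see that a factor of two in the bonus decides whether the regret inequality can hold at all.

We make two contributions.
The first is a short proof, which uses only Gaussian tails in dimension at most two and the fact that projecting on a ball does not increase distances.
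The second is a correction.
Theorem~1 of \cite{cmv} cannot be proved verbatim, since it has counterexamples.
We prove it, with no added assumption on the kernel, the space or the noise, after either of two small repairs:
raising one constant, or capping one term of the bonus analyzed in \cite{cmv}.
Section~\ref{sec:algo} recalls the framework and the algorithm.
Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:practice} deals with computation.
The proof is in Appendix~\ref{sec:proof}, and the counterexamples, which it does not use, are in Appendix~\ref{sec:counter}.

\section{The \textsc{Chaining-UCB} algorithm}
\label{sec:algo}

\paragraph{Bayesian framework.}
Let $\cX$ be a finite set and $f$ a centered GP on $\cX$ with known kernel $k\le1$.
At step $n$ the algorithm selects $x_n$ as a function of the past,
and observes $y_n$, the sum of $f(x_n)$ and an independent $\mathcal N(0,\eta^2)$ noise.
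Given the first $n-1$ queries and observations, $f$ is again a GP.
We write $\mu_n(x)$ for its mean, $\sigma_n(x)\le1$ for its standard deviation,
and $d_n(x,x')$ for the standard deviation of $f(x)-f(x')$ under this law.
A set $T\subseteq\cX$ is an $\epsilon$-cover of $A\subseteq\cX$ if each point of $A$ is at distance at most $\epsilon$ from $T$.
The least size of an $\epsilon$-cover of $\cX$ is $N(\cX,d_n,\epsilon)$.
The largest size of a subset of $\cX$ whose pairwise distances exceed $\epsilon$ is $P_n(\epsilon)$.

\paragraph{Hierarchical covers.}
Let $\epsilon_i=2^{1-i}$.
At step $n$ the algorithm starts from $T_0=\emptyset$ (or from a single root, in the appendix of \cite{cmv}).
It obtains $T_i$ by adding to $T_{i-1}$ a smallest $\epsilon_i$-cover of $\bar\cX=\{x:d_n(x,T_{i-1})>\epsilon_i\}$.
We only use that, for $i\ge1$, $T_i$ is an $\epsilon_i$-cover of $\cX$ with
\begin{equation}
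\label{eq:size}
\abs{T_i}\le 1+i\,P_n(\epsilon_i)\le 1+i\,N(\cX,d_n,2^{-i})\,.
\end{equation}
This is the usual comparison of packing and covering.
A maximal subset of $\bar\cX$ with pairwise distances above $\epsilon_i$ covers $\bar\cX$,
so level $i$ adds at most $P_n(\epsilon_i)$ points, a number which is nondecreasing in $i$.
Moreover a ball of radius $\epsilon_i/2=2^{-i}$ cannot contain two points at distance above $\epsilon_i$.

\paragraph{The exploration bonus.}
For $\delta\in(0,1)$ put
\[
L_n=\log\frac{n^2\pi^4}{36\delta}
\quad\text{and}\quad
a_i=\sqrt{2L_n+2\log\big((\abs{T_i}+1)\,i^2\big)}\,,
\]
where the dependence of $T_i$ and $a_i$ on $n$ is left implicit. The query is
\begin{equation}
\label{eq:query}
x_n\in\argmax_{x\in\cX}\ \mu_n(x)+B_n(x)\,,
\qquad
B_n(x)=\sum_{i:\,\epsilon_i<\sigma_n(x)}w_i\,a_i\,.
\end{equation}
Three choices of weights have to be distinguished:
\begin{center}
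\begin{tabular}{lll}
(P) & $w_i=\epsilon_i$ & as in the pseudo-code of \cite[Algorithm 1]{cmv},\\[2pt]
(A) & $w_i=\epsilon_{i-1}$ & as in the analysis of \cite[Section A.2]{cmv},\\[2pt]
(C) & $w_i=\min\{\epsilon_{i-1},\sigma_n(x)\}$ & which is (A) with its first term capped.
\end{tabular}
\end{center}
The capped weights lie between the two choices of \cite{cmv}.
The pseudo-code omits the terms with $\epsilon_i<\min_x\sigma_n(x)$.
Under (P) these terms do not depend on $x$, so the query is the same.

\section{Main results}
\label{sec:main}

\paragraph{The regret bound.}
With $c=6$, the inequality below is exactly that of \cite[Theorem 1]{cmv}. We use the convention $0\log0=0$.

\begin{theorem}
\label{thm:main}
Let $\cX$ be finite, let $f$ be a centered GP with kernel $k\le1$, and let $\delta\in(0,1)$.
Run \textsc{Chaining-UCB} with the weights \textup{(C)} and set $c=6$, or with the weights \textup{(A)} and set $c=5\sqrt2$.
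Write $\sigma_n=\sigma_n(x_n)$ and $c_{n,\delta}=c\sqrt{L_n}+15$.
With probability at least $1-\delta$, for all $n\ge1$,
\begin{equation}
\label{eq:main}
\max_{x\in\cX}f(x)-f(x_n)\le
\sigma_n\big(c_{n,\delta}-6\log\sigma_n\big)
+9\sum_{i:\,2^{-i}<\sigma_n}2^{-i}\sqrt{\log N(\cX,d_n,2^{-i})}\,.
\end{equation}
\end{theorem}

The next statement shows that the departure from \cite{cmv} cannot be avoided.

\begin{proposition}
\label{prop:counter}
\textup{(a)} With the weights \textup{(P)} and any $\delta\le0.01$, the conclusion of Theorem~\ref{thm:main} fails for some $\cX$, $k$ and $\eta>0$,
whatever numerical constants replace $c$, $15$, $6$ and $9$.

\textup{(b)} With the weights \textup{(A)} and any $c<5\sqrt2$, in particular $c=6$,
it fails for some $\delta$, some $\eta>0$ and some kernel on two points.
\end{proposition}

\paragraph{Localization by projection.}
The proof of Theorem~\ref{thm:main} shows that $f\le\mu_n+B_n$ at every point.
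We view the values of $f-\mu_n$ as vectors of length $\sigma_n(x)$, and to treat a point $x$ we project them all on the ball of radius $\sigma_n(x)$.
This leaves $x$ in place and lengthens no link between two successive covers.
It also makes every vector short, so chaining can start at the scale $\sigma_n(x)$.
Whatever the radius, a projected link stays in the plane spanned by its two endpoints.
One event per link therefore serves all points at once.
This costs nothing, since the norm of a planar standard Gaussian vector has tail exactly $e^{-a^2/2}$, the usual bound for one coordinate.
The paths indexed by pairs of points, the splitting of the sum and the comparison of its parts in \cite{cmv} all disappear,
and no concentration theorem or peeling takes their place.

The ingredients are classical.
Linking each center to the previous cover, and the weights in the union bound, are as in \cite{cmv}.
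Rescaling to a given variance is familiar from localized empirical processes \cite{bbm}.
Controlling a whole subspace by one chi-square variable is Scheff\'e's device \cite{scheffe},
and the optimism step is that of \cite{auer,srinivas}.

\section{Practical considerations}
\label{sec:practice}

\paragraph{Computing the covers and the bonus.}
In practice \cite{cmv} replaces smallest covers by greedy ones, at the price of an additional term in the regret bound.
The greedy procedure picks each center among the points not yet covered, so the centers added at level $i$ are more than $\epsilon_i$ apart.
Hence Equation~\ref{eq:size} still holds, and Theorem~\ref{thm:main} applies with no additional term.
The capped bonus needs no further cover.
Indeed the pseudo-code computes the levels $i\le\lceil1-\log_2\min_x\sigma_n(x)\rceil$,
and later levels satisfy $\epsilon_{i-1}\le\min_x\sigma_n(x)$, so they add the same amount to every point.

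\paragraph{Conclusion.}
With the weights (A) or (C), the target of \textsc{Chaining-UCB} is a simultaneous upper confidence bound,
and the algorithm can be analyzed like any other UCB policy.
Our counterexamples use a very large space or a very small $\delta$.
They concern the statement of the theorem and say nothing against the experiments of \cite{cmv}.

{\small
\begin{thebibliography}{99}
\bibitem{auer} P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.
\bibitem{bbm} P. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33:1497--1537, 2005.
\bibitem{cmv} E. Contal, C. Malherbe and N. Vayatis. Optimization for Gaussian processes via chaining. arXiv:1510.05576, 2015.
\bibitem{cv} E. Contal and N. Vayatis. Stochastic process bandits: upper confidence bounds algorithms via generic chaining. arXiv:1602.04976, 2016.
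\bibitem{derrida} B. Derrida. A generalization of the random energy model which includes correlations between energies. \emph{Journal de Physique Lettres}, 46:401--407, 1985.
\bibitem{dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1:290--330, 1967.
\bibitem{grr} A. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20:565--578, 1970.
\bibitem{scheffe} H. Scheff\'e. A method for judging all contrasts in the analysis of variance. \emph{Biometrika}, 40:87--104, 1953.
\bibitem{shekhar} S. Shekhar and T. Javidi. Gaussian process bandits with adaptive discretization. arXiv:1712.01447, 2017.
\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Transactions on Information Theory}, 58:3250--3265, 2012.
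\bibitem{xu} Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.
\bibitem{zheng} Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.
\end{thebibliography}}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We first bound a centered GP at all its points. We then apply this bound to the posterior, and finally evaluate the bonus.

\subsection{Using a projection to bound a GP at every point}

\begin{lemma}
\label{lem:ucb}
Let $g$ be a centered GP on a finite set $\cX$, with standard deviation $\sigma(\cdot)\le1$ and canonical pseudo-distance $d$.
For $i\ge1$ let $T_i$ be an $\epsilon_i$-cover of $\cX$ and let $a_i>0$.
With probability at least $1-\sum_{i\ge2}\abs{T_i}e^{-a_i^2/2}$,
\[
g(x)\le\sum_{i:\,\epsilon_i<\sigma(x)}\min\{\epsilon_{i-1},\sigma(x)\}\,a_i
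\qquad\text{for all }x\in\cX\,.
\]
\end{lemma}

\begin{proof}
Taking a square root of the covariance matrix, we may write $g(x)=\langle G,v_x\rangle$ with $G$ a standard Gaussian vector,
$\norm{v_x}=\sigma(x)$ and $\norm{v_x-v_{x'}}=d(x,x')$.
For $i\ge2$ and $t\in T_i$, choose $t'\in T_{i-1}$ with $d(t,t')\le\epsilon_{i-1}$.
The span of $v_t$ and $v_{t'}$ has dimension at most two.
The component of $G$ in this span thus has norm above $a_i$ with probability at most $\Pr[\chi^2_2>a_i^2]=e^{-a_i^2/2}$.
So with the stated probability,
\begin{equation}
\label{eq:plane}
\langle G,v\rangle\le a_i\norm v
\qquad\text{for all } i\ge2,\ t\in T_i,\ v\in\operatorname{span}(v_t,v_{t'})\,.
\end{equation}

Assume this holds, fix $x$, and let $r=\sigma(x)$. If $r=0$ then $g(x)=0$, as required.
Otherwise let $Q$ be the nearest-point projection on the ball of radius $r$ about the origin.
It is $1$-Lipschitz because the ball is convex, and $Q(v)$ is a multiple of $v$.
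Put $M_i=\max_{t\in T_i}\langle G,Q(v_t)\rangle$.
Equation~\ref{eq:plane}, applied to $Q(v_t)$ and to $Q(v_t)-Q(v_{t'})$, gives for all $i\ge2$:
\[
M_i\le r\,a_i
\qquad\text{and}\qquad
M_i\le M_{i-1}+\epsilon_{i-1}a_i\,.
\]
As $\cX$ is finite, $T_m$ contains a point at distance zero from $x$ for all large $m$.
Since $Q(v_x)=v_x$, we then have $g(x)\le M_m$.
Let $j\ge2$ be the index with $\epsilon_j<r\le\epsilon_{j-1}$.
The first inequality at level $j$ and the second at the later levels give
$g(x)\le r\,a_j+\sum_{i>j}\epsilon_{i-1}a_i$, which is the claim.
\end{proof}

\subsection{From the confidence bound to optimization}
Condition on the first $n-1$ queries and observations.
Then $T_i$, $a_i$ and $x_n$ are fixed, and $g=f-\mu_n$ is a centered GP.
The bonus (C) is the bound of Lemma~\ref{lem:ucb}, and the bonus (A) is at least as large.
So $f\le\mu_n+B_n$ on $\cX$, except with probability at most $\sum_{i\ge2}i^{-2}e^{-L_n}$.
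By the Gaussian tail bound, $f(x_n)\ge\mu_n(x_n)-\sigma_n\sqrt{2L_n}$ except with probability at most $e^{-L_n}$.
Over all steps, these probabilities add up to $\frac{\pi^2}{6}\sum_{n\ge1}e^{-L_n}=\delta$.
Outside these events, Equation~\ref{eq:query} gives $\max_xf(x)\le\mu_n(x_n)+B_n(x_n)$, and so for all $n\geq 1$:
\begin{equation}
\label{eq:regret}
\max_{x\in\cX}f(x)-f(x_n)\le B_n(x_n)+\sigma_n\sqrt{2L_n}\,.
\end{equation}

\subsection{Bounding the bonus with covering numbers}
If $\sigma_n=0$, the right side of Equation~\ref{eq:regret} vanishes and we are done.
Otherwise let $j\ge2$ satisfy $\epsilon_j<\sigma_n\le\epsilon_{j-1}$, so that $B_n(x_n)=\sum_{i\ge j}w_ia_i$ and $j\le2-\log_2\sigma_n$.
Write $N_i=N(\cX,d_n,2^{-i})$. By Equation~\ref{eq:size}, $\abs{T_i}+1\le(i+2)N_i$.
For $i\ge2$, the inequality $\log y\le y/e$ gives $2\log(i^2(i+2))\le(6i+4)/e\le3i\le(i+\frac34)^2$. Hence
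\[
a_i\le\sqrt{2L_n}+\big(i+\tfrac34\big)+\sqrt{2\log N_i}\,.
\]
We sum these three terms in turn.
The total weight $\sum_{i\ge j}w_i$ equals $\sigma_n+2\epsilon_j\le3\sigma_n$ under (C), and $4\epsilon_j\le4\sigma_n$ under (A).
Counting the last term of Equation~\ref{eq:regret}, the coefficient of $\sigma_n\sqrt{L_n}$ is at most $4\sqrt2<6$ under (C), and at most $5\sqrt2$ under (A).
For the other two terms we use $w_i\le\epsilon_{i-1}=4\cdot2^{-i}$:
\begin{align*}
\sum_{i\ge j}w_i\big(i+\tfrac34\big)&\le\epsilon_j(4j+7)\le\sigma_n(15-4\log_2\sigma_n)\le\sigma_n(15-6\log\sigma_n)\,,\\
\sum_{i\ge j}w_i\sqrt{2\log N_i}&\le4\sqrt2\sum_{i\ge j}2^{-i}\sqrt{\log N_i}\le9\sum_{i:\,2^{-i}<\sigma_n}2^{-i}\sqrt{\log N_i}\,.
\end{align*}
Adding the three bounds proves Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{sec:counter}
In both examples $\cX$ contains a point $0$ such that $f(0)$ is standard normal and independent of the other values,
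and these have standard deviation at most $1/2$.
At the first step only the bonus of $0$ contains the term $i=2$, so $x_1=0$.
Then $\mu_2(0)=y_1/(1+\eta^2)$ and $\sigma_2(0)\le\eta$, while the other values keep their prior law.
We show that Equation~\ref{eq:main} fails at $n=2$ with probability greater than $\delta$.
The letter $Z$, with or without indices, denotes independent standard normal variables.

\paragraph{(a) The weights of the pseudo-code.}
We use a two-level random energy model \cite{derrida} whose maximum exceeds its bonus.
Fix $\delta\le0.01$. For a large $j$, let $\epsilon=\epsilon_j$ and $M=\lceil e^{1/(16\epsilon^2)}\rceil$,
so that $\epsilon\sqrt{\log M}\to1/4$ as $j\to\infty$. Take
\[
\cX=\{0\}\cup\{1,\dots,M\}^2\,,
\qquad
f(l,m)=\frac{\epsilon}{\sqrt2}\big(\sqrt7\,Z_l+Z_{l,m}\big)\,.
\]
Each $f(l,m)$ has standard deviation $2\epsilon$, and two points with the same $l$ are at distance $\epsilon$.
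Thus $P_2(\epsilon)\le M+1$, and $\abs{T_j}\le1+j(M+1)$ by Equation~\ref{eq:size}.
For $i>j$ we use $\abs{T_i}\le M^2+1$. Uniformly in $\eta$, as $j\to\infty$,
\[
B_2(l,m)=\epsilon a_j+\sum_{i>j}\epsilon_ia_i
\le\epsilon\sqrt{2\log M}+\epsilon\sqrt{4\log M}+\cO(j\epsilon)
\longrightarrow\frac{\sqrt2+2}{4}<0.855\,.
\]
The maximum of $M$ independent standard normal variables, divided by $\sqrt{2\log M}$, tends to $1$ in probability.
Choosing $l$ to maximize $Z_l$, and then $m$ to maximize $Z_{l,m}$, we find a value $f(l,m)$ which tends in probability to $(\sqrt7+1)/4>0.91$.
Also $\Pr[0.86\le f(0)\le0.9]>0.01$, since the normal density exceeds $0.26$ on this interval.
We can therefore fix $j$ so that $B_2(l,m)<0.855$ for every $\eta$, and the event
\[
0.86\le f(0)\le0.9\,,\qquad\max_{x\in\cX}f(x)\ge0.91
\]
has probability greater than $0.01$.

Now let $\eta\to0$, so that $\mu_2(0)\to f(0)$ in probability.
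For all small $\eta$, with probability still greater than $0.01$, this event holds together with $\mu_2(0)>0.855$.
Then $x_2=0$ and the regret is at least $0.01$.
But $\sigma_2\le\eta$ and all covering numbers are at most $\abs\cX$.
So the right side of Equation~\ref{eq:main} tends to $0$ with $\eta$, whatever its constants.

\paragraph{(b) The weights of the analysis.}
Given $c<5\sqrt2$, fix $\epsilon=\epsilon_j\le1/16$ with $\sqrt2\,(5-3\epsilon)>c\,(1+\epsilon)$.
Take $\cX=\{0,1\}$ and $f(1)=(1+\epsilon)\epsilon Z$.
With $b=\epsilon\sqrt{2L_2}$, we have $B_2(1)=\sum_{i\ge j}\epsilon_{i-1}a_i\ge4b$.
Let $E$ be the intersection of the three independent events
\[
(4-2\epsilon)b\le f(0)\le(4-\epsilon)b\,,
\qquad y_1\le f(0)\,,
\qquad Z\le-(1-\epsilon)\sqrt{2L_2}\,.
\]
Its probability does not depend on $\eta>0$. As $\delta\to0$, the form of the normal density gives
\[
\Pr[E]\ge\exp\Big(-\big(16\epsilon^2+(1-\epsilon)^2+o(1)\big)L_2\Big)\,.
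\]
Since $16\epsilon^2+(1-\epsilon)^2<1$ and $\delta=\frac{\pi^4}{9}e^{-L_2}$, we have $\Pr[E]>\delta$ for all small $\delta$.

For each such $\delta$, take $\eta$ so small that $B_2(0)<\epsilon b$.
On $E$ we then have $\mu_2(0)+B_2(0)<4b$.
Hence $x_2=1$, $\sigma_2=(1+\epsilon)\epsilon$, and the regret is
\[
f(0)-f(1)\ge(5-3\epsilon)b=\sqrt2\,(5-3\epsilon)\,\epsilon\sqrt{L_2}\,.
\]
The right side of Equation~\ref{eq:main} is $c\,(1+\epsilon)\epsilon\sqrt{L_2}+\cO(1)$, uniformly in $\delta$ and $\eta$.
By the choice of $\epsilon$, it is smaller than the regret once $\delta$ is small enough.\qed

\end{document}
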